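# Weak Multi-Source Extractors Against General Entangled Side Information, and the Limits of Security Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Chung, Li and Wu proved that a $t$-source extractor that is strong in $t-1$ sources and secure against a *one-sided* (OA) quantum adversary is also secure, with the same parameters, against a *general entangled* (GE) adversary. We show that this equivalence fails for weak extractors, and we determine by how much at constant entropy rate and constant error.

We first give an explicit two-source extractor with exponentially small error, at every constant entropy rate above $5/6$, in the one-sided, product and Markov models. Its error is nevertheless about $1/2$ against a purely classical GE adversary who leaves each $n$-bit source with entropy $n-1$. This answers a question of Arnon-Friedman, Portmann and Scholz.

Next, fix any entropy rate $\delta\in(0,1)$ and constant errors, and let the output length satisfy $2\log n\le m\le\delta n/4$. We prove that the largest entropy deficiency at which two-source OA security at rate $\delta$ guarantees GE security is $\Theta(n/m)$. The positive half needs only security without side information.

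Finally, we show that there are two-source extractors that are secure against product quantum side information at logarithmic entropy, but are broken by $\delta n$ qubits of entangled storage.

## 1 Introduction

A multi-source extractor turns several independent weak random sources into nearly uniform bits. In cryptography, these bits must also look uniform to an adversary who holds side information. For seeded extraction, a lower bound on the conditional min-entropy is the right hypothesis. For several sources such bounds are not enough, because side information can correlate the sources. One must also say how the side information is produced.

Kasher and Kempe [KK12] began the study of the quantum case with two models. In the *independent adversary* (IA) model, the side information is a product over the sources. In the *bounded storage* (BS) model, it may be entangled but must be short. Chung, Li and Wu [CLW14] found a common generalization.

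**Definition 1.1 (informal).** A GE adversary distributes an arbitrary joint state among the parties holding the sources. Each party acts on its share and returns the result. The entropy $k_i$ of the $i$-th source is measured when party $i$ has acted and the others have not. We call $n-k_i$ its *deficiency*.

Their central theorem reduces this model to the OA model, in which only one source leaks. If an OA-secure extractor is *strong*, meaning that its output stays uniform given all sources but one, then it is GE-secure with no loss. All the GE-secure multi-source extractors in [CLW14] come from this theorem.

The reduction says nothing about *weak* extractors, whose output need only be uniform given the side information. Arnon-Friedman, Portmann and Scholz [APS16] introduced the *Markov* model, in which the sources are independent conditioned on the side information. They showed that it accommodates weak extractors, with error $\epsilon$ growing to $O(\sqrt{2^m\epsilon})$ for two sources and $m$ output bits. They left open whether a weak Markov-secure extractor must be GE-secure [APS16, Section 1.2]. Further models have since been proposed [ABJO21, SFR25], and the status of weak extractors in the GE model is again recorded as unknown in [SFR25, Remark 7.10].

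The closest separation we know of is due to Chakraborty, Banik and de Wolf [CBW26]. They give a *seeded* two-source extractor with constant error for entropy $n-O(\sqrt n)$. It tolerates $\Omega(\sqrt n)$ unentangled qubits, but fails against $\log n$ entangled qubits per source. This leaves open what happens for extractors that tolerate a linear deficiency, for constant GE deficiency, and for adversaries without entanglement.

### 1.1 Sketch of Our Results

**One bit of deficiency.** Our first example is multiplication in the group $\mathrm{SL}_2(\mathbb F_q)$.

**Theorem 1.2 (informal, refer to Theorem 4.2).** There is an explicit two-source extractor with error $2^{-\Omega(n)}$ at any constant entropy rate above $5/6$ in the OA, IA and Markov models, and also against $\Omega(n)$ qubits of entangled storage. For every $w>0$, a classical GE adversary of deficiency $w$ makes its error at least $1-2^{-w}-o(1)$.

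Thus security in all four of these models, with linear slack, does not imply GE security at entropy $n-1$. Adding sources that the extractor ignores shows that strongness in $t-1$ sources cannot be relaxed to $t-2$ in [CLW14, Theorem 4.1].

**The exact loss.** One might hope to recover the equivalence by assuming OA security at a much lower entropy, or by shortening the output. We determine what these assumptions give.

**Theorem 1.3 (informal, refer to Corollary 6.3).** Fix $\delta\in(0,1)$ and $0<\epsilon<\epsilon'<1$, and let $2\log n\le m\le\delta n/4$. Consider two-source extractors with $m$ output bits that are OA-secure for entropy $\delta n$ with error $\epsilon$. The largest deficiency at which all of them are GE-secure with error $\epsilon'$ is $\Theta(n/m)$.

In particular, at every constant entropy rate, some OA-secure extractor is broken at deficiency $O(1)$. The matching positive result (Theorem 6.2) applies to every classical multi-source extractor, and its error has no factor exponential in $m$.

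**Logarithmic entropy.** The attacks above start from a mixed state, as the GE model permits, and return long side information. Our last attack starts from a pure state and uses bounded storage.

**Theorem 1.4 (informal, refer to Theorem 7.1).** For every constant $\delta>0$ and every $k$ between a sufficiently large multiple of $\log n$ and $n$, some two-source extractor is IA-secure for entropy $k$ with error $2^{-\Omega(k)}$, but has error $1-2^{-\Omega(k)}$ on uniform sources against $\delta n$ entangled qubits per source.

Kasher and Kempe asked for an extractor that resists unentangled storage and is completely broken by entangled storage, and [CBW26] ask for separations with near-optimal extractor parameters. Our extractor is seedless and tolerates $n-O(\log n)$ unentangled qubits, compared with $\Omega(\sqrt n)$ in [CBW26]. Their attack uses far fewer qubits, so neither result contains the other. The extractors in Theorems 1.3 and 1.4 are not explicit.

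### 1.2 Our Techniques

**Conjugation argument.** The product $XY$ of two dense independent sources in a quasirandom group is nearly uniform [Gow08, BNP08]. Our adversary hands out masks $a,b$, subject only to $ab$ lying in a conjugation-invariant set $\Gamma$, and collects $Xa$ and $bY$. Each mask is almost uniform given the other, so the deficiency is small. However, $XabY\in\Gamma\cdot XY$. The masks are a perturbed form of Kilian's randomization of group products [Kil88].

**Moment argument.** To lower the entropy rate, we first condense both sources. The attack pays for every seed, so we can afford only $O(n/m)$ seeds. We do not know whether such condensers are quantum-proof. Instead, we bound a high moment of the distinguisher averaged over seeds, using only classical list recovery. This resembles the derivation of threshold bounds from XOR lemmas [Ung09].

**Partition argument.** For the positive result, we refine a partition of each source until the distinguisher's behavior is essentially determined by the cells. Each refinement costs $m+1$ bits and uses up a constant amount of the adversary's mutual information. The argument follows the pattern of weak regularity [FK99] and of Aaronson's simulation of quantum messages [Aar05].

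### 1.3 Open Problems and Future Work

We do not know whether the threshold $\Theta(n/m)$ persists at every constant rate if IA security is assumed in place of OA security. Its value for sublinear entropy, or for pure initial states, is also open. Explicit versions of Theorems 5.3 and 7.1 would be of interest.

### Organization

Sections 2 and 3 contain the background and the models. Section 4 gives the one-bit separation, and Section 5 treats arbitrary constant entropy rates. Section 6 proves the matching positive result. Section 7 treats bounded storage.

## 2 Preliminary

Logarithms are base 2, and $\mathcal U$ denotes a uniform distribution.

### 2.1 Quantum Information

We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $|\rho-\sigma|_{\rm tr}=\frac12\|\rho-\sigma\|_1$. For classical $X$, the quantity $2^{-H_{\min}(X|E)}$ is the optimal probability of guessing $X$ from $E$. We use three standard facts:

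- Revealing $\ell$ classical bits lowers $H_{\min}(X|E)$ by at most $\ell$.
- $H_{\min}(X|E)\le H(X|E)$.
- The relative entropy satisfies Pinsker's inequality, $S(\rho\|\sigma)\ge 2|\rho-\sigma|_{\rm tr}^2$.

The next lemma is the pretty good measurement argument of [Ren05, KT08, APS16].

**Lemma 2.1.** Let $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\rho_x$ and $\xi_x=\rho_E^{-1/4}\rho_x\rho_E^{-1/4}$. Let $X'$ be the outcome of the measurement $\{\rho_E^{-1/2}\rho_x\rho_E^{-1/2}\}_x$ on $E$. Then $H_{\min}(X|X')\ge H_{\min}(X|E)$ and $\Pr[X=x,X'=x']=\operatorname{tr}(\xi_x\xi_{x'})$. For every real function $\alpha$,
$$\Big\|\sum_x\alpha(x)\rho_x\Big\|_1^2\le\Big\|\sum_x\alpha(x)\xi_x\Big\|_{\rm HS}^2=\mathbb E[\alpha(X)\alpha(X')].$$

**Proof.** The entropy bound is data processing, and the equalities follow from cyclicity of the trace. The inequality is Hölder's inequality $\|\rho_E^{1/4}M\rho_E^{1/4}\|_1\le\|M\|_{\rm HS}$. ∎

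For a product of two such states, the matrices $\xi$ are tensor products, and the pairs $(X,X')$ and $(Y,Y')$ are independent. If $h$ has $\mu$ output bits, then taking $\alpha(x)=2^\mu\mathbf 1[h(x)=z]-1$ and averaging over $z$ gives
$$4\,|\rho_{h(X)E}-\mathcal U\otimes\rho_E|_{\rm tr}^2\le 2^\mu\Pr[h(X)=h(X')]-1.\tag{2.1}$$

### 2.2 Quasirandom Groups

Let $q=2^r\ge4$ and $G=\mathrm{SL}_2(\mathbb F_q)$, so $|G|=q^3-q$. Densities, norms and convolutions on $G$ refer to the uniform probability measure. Thus $(\phi*\psi)(z)=\mathbb E_u\,\phi(u)\psi(u^{-1}z)$.

Every conjugacy class of $G$ has density at most $1/(q-1)$, and every nontrivial irreducible representation has dimension at least $q-1$. The latter fact gives the following mixing inequality.

**Fact 2.2 ([Gow08, BNP08]).** For all $\phi,\psi:G\to\mathbb C$,
$$\|\phi*\psi-\mathbb E\phi\,\mathbb E\psi\|_2\le\|\phi\|_2\|\psi\|_2/\sqrt{q-1}.$$

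We regard $G$ as a subset of $\mathbb F_q^3=\{0,1\}^{3r}$. The matrix $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ is encoded as $(a,b,c)$ if $a\ne0$, and as $(0,b,d)$ otherwise. Only the strings $(0,0,d)$ are unused, so the uniform distribution on $G$ is $q^{-2}$-close to uniform on $3r$ bits.

## 3 Adversarial Models

We recall the definitions of [CLW14]. Let $X_1,\dots,X_t\in\{0,1\}^n$ be independent. The adversary prepares a density operator $\rho_0$ on registers $A_1,\dots,A_t$, independently of the sources. Party $i$ applies a channel from $A_i$ to $E_i$ that depends on $X_i$. The side information is $\mathrm{Adv}=(E_1,\dots,E_t)$.

Let $\mathrm{Adv}_i=(E_i,A_{-i})$, in the state where only party $i$ has acted. The *GE source* has entropy $k$, or deficiency $n-k$, if $H_{\min}(X_i|\mathrm{Adv}_i)\ge k$ for all $i$. It is *classical* if all its registers are classical. The other models are as follows.

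- **IA:** $\rho_0$ is a product state.
- **OA:** only one party has nontrivial registers.
- **BS:** each $E_i$ has $b$ qubits, and the sources are measured by $H_{\min}(X_i)$. Here $H_{\min}(X_i|\mathrm{Adv}_i)\ge H_{\min}(X_i)-2b$ [CLW14, Section 3].
- **Markov** [APS16]**:** any state with classical $X,Y$ and $I(X:Y|\mathrm{Adv})=0$. Both entropies are conditioned on $\mathrm{Adv}$.

The *error* of an output $Z$ is $\operatorname{err}(Z)=|\rho_{Z\,\mathrm{Adv}}-\mathcal U\otimes\rho_{\mathrm{Adv}}|_{\rm tr}$. A function is secure in a model, for entropy $k$ with error $\epsilon$, if its error is at most $\epsilon$ on every source of entropy $k$ in that model. *Marginal* security means security without side information.

Theorems 4.1 and 5.3 of [CLW14], applied to a random function, give the following.

**Fact 3.1 ([CLW14, Section 5.1]).** For all $n,d$ and $\epsilon_0>0$, there is a two-source extractor with $d$ output bits that is GE-secure with error $\epsilon_0$ for entropy $O(d+\log(n/\epsilon_0))$.

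We use it to generate a seed from the sources themselves.

**Lemma 3.2.** Let $g$ have $d$ output bits and be GE-secure for entropy $k_0$ with error $\epsilon_0$. For each $s\in\{0,1\}^d$, let $Z_s$ be determined by an $\ell$-bit function of $X$ and an $\ell$-bit function of $Y$. Put $f(X,Y)=(g(X,Y),Z_{g(X,Y)})$. On every GE source of entropy $k_0+\ell$,
$$\big|\operatorname{err}(f(X,Y))-\mathbb E_s\operatorname{err}(Z_s)\big|\le2^d\epsilon_0.$$

**Proof.** Fix $s$, and let the parties also leak the two $\ell$-bit values. The result is a GE source of entropy $k_0$, so $g(X,Y)$ is $\epsilon_0$-close to uniform given $(Z_s,\mathrm{Adv})$. Hence the block of $\rho_{f(X,Y)\mathrm{Adv}}$ on which $g=s$ is within $\epsilon_0$ of $2^{-d}\rho_{Z_s\mathrm{Adv}}$. Now sum over $s$. ∎

## 4 A Separation with One Bit of Deficiency

### 4.1 The Attack

We state the attack for several products at once, since Section 5 needs this form.

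**Lemma 4.1.** Let $C_1,\dots,C_D:\{0,1\}^n\to G$ be arbitrary, and let $w>0$. There is a classical GE source with uniform $X,Y$ and deficiency $wD$ with the following property. The side information determines sets $B_1,\dots,B_D\subseteq G$ of density at most $2^{-w}+1/(q-1)$, and $C_s(X)C_s(Y)\in B_s$ always holds for every $s$.

**Proof.** Add conjugacy classes one at a time to obtain a conjugation-invariant set $\Gamma$ of density between $2^{-w}$ and $2^{-w}+1/(q-1)$. Independently for each $s$, choose $(a_s,b_s)$ uniformly among the $|G||\Gamma|$ pairs with $a_sb_s\in\Gamma$. Set
$$A_1=(a_s)_s,\qquad A_2=(b_s)_s,\qquad E_1=(C_s(X)a_s)_s,\qquad E_2=(b_sC_s(Y))_s.$$

For fixed $x$, the map $(A_1,A_2)\mapsto(E_1,A_2)$ is injective. So each value of $(X,E_1,A_2)$ has probability at most $2^{-n}(|G||\Gamma|)^{-D}$. There are $|G|^{2D}$ values of $(E_1,A_2)$, and therefore
$$2^{-H_{\min}(X|E_1A_2)}\le2^{-n}(|G|/|\Gamma|)^D\le2^{wD-n}.$$
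The same count applies to $Y$ given $(A_1,E_2)$.

Write $u=C_s(X)$ and $v=C_s(Y)$. Then $E_{1,s}E_{2,s}=(u\,a_sb_s\,u^{-1})\,uv\in\Gamma\,uv$. We may thus take $B_s=\Gamma^{-1}E_{1,s}E_{2,s}$. ∎

### 4.2 The Extractor and its Security

Let $n=3r\ge6$. Let $C:\{0,1\}^n\to G$ be the identity on $G$, and let it send $(0,0,d)$ to $(0,1,d)$. This map is at most two-to-one. Define $\mathrm{Mult}(x,y)=C(x)C(y)\in\{0,1\}^n$, which is computable in polynomial time.

**Theorem 4.2.** The function $\mathrm{Mult}$ has the following properties.

1. For every $k\le n$, it is OA-, IA- and Markov-secure for entropy $k$ with error $2\cdot2^{5n/6-k}$.
2. For sources of min-entropy $k$ and $b$ qubits of entangled storage per source, its error is at most $2\cdot2^{5n/6+2b-k}$.
3. For every $w>0$, its error is at least $1-2^{-w}-2^{1-n/3}$ on some classical GE source of entropy $n-w$.

**Proof.** Item 3 follows from Lemma 4.1 with $D=1$, by testing membership in $B_1$.

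For the other items, let $U=C(X)$ and $V=C(Y)$. Let $\rho_z$ be the subnormalized state of $\mathrm{Adv}$ on the event $UV=z$, and put $M_z=|G|\rho_z-\rho_{\mathrm{Adv}}$. The error is at most $\frac12\mathbb E_{z\in G}\|M_z\|_1+q^{-2}$.

*(Item 1.)* Consider an IA source with entropies $k_1,k_2$. Apply Lemma 2.1 to $(U,E_1)$ and put $F(u)=|G|\xi_u$. Since $H_{\min}(U|E_1)\ge k_1-1$,
$$\mathbb E_u\|F(u)\|_{\rm HS}^2=|G|\Pr[U=U']\le2^{n+1-k_1}.$$
Define $F'$ in the same way from $(V,E_2)$. Lemma 2.1 for the product state gives
$$\|M_z\|_1\le\big\|\mathbb E_u\,F(u)\otimes F'(u^{-1}z)-\mathbb EF\otimes\mathbb EF'\big\|_{\rm HS}.$$
Apply Fact 2.2 to each pair consisting of an entry of $F$ and an entry of $F'$, and sum the squares. This yields
$$\mathbb E_z\|M_z\|_1^2\le2^{2n+2-k_1-k_2}/(q-1).$$
As $q=2^{n/3}\ge4$, the error is at most $2\cdot2^{5n/6-(k_1+k_2)/2}$. This covers the IA and OA models.

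A Markov state is a mixture of product states whose label can be read from the side information without disturbing it [HJPW04]. Its error and its two guessing probabilities are averages over that label. The Markov bound therefore follows from the product bound by Cauchy–Schwarz.

*(Item 2.)* Let $\rho^{xy}$ be the stored state. Fix Pauli operators $P$ on $E_1$ and $P'$ on $E_2$. The adjoints of the leaking channels map them to contractions $P_x$ on $A_1$ and $P'_y$ on $A_2$. Hence
$$\operatorname{tr}(\rho^{xy}P\otimes P')=\operatorname{tr}(\rho_0P_x\otimes P'_y)=\sum_l\alpha_l(x)\beta_l(y)$$
for vectors $\alpha(x),\beta(y)$ of norm at most 1.

Put $F(u)=|G|\,\mathbb E[\mathbf 1[U=u]\,\alpha(X)]$, and define $F'$ from $V$ and $\beta$ in the same way. Both have mean squared norm at most $2^{n+1-k}$. Moreover,
$$\operatorname{tr}(M_z\,P\otimes P')=\sum_l\big(F_l*F'_l-\mathbb EF_l\,\mathbb EF'_l\big)(z).$$
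By Fact 2.2 and Cauchy–Schwarz, this function of $z$ has $L^2$ norm at most $2^{n+1-k}/\sqrt{q-1}$. Finally,
$$\|M_z\|_1^2\le4^b\|M_z\|_{\rm HS}^2=\sum_{P,P'}|\operatorname{tr}(M_z\,P\otimes P')|^2.$$
The sum has $16^b$ terms, so the bound of Item 1 grows by a factor of at most $4^b$. ∎

## 5 A Separation at Any Constant Entropy Rate

### 5.1 Condensing with Few Seeds

We use a random list-recoverable code. The connection between such codes and condensers is standard; see [GUV09].

**Lemma 5.1.** For $D\le n$, there are maps $C_1,\dots,C_D:\{0,1\}^n\to G$ with the following property. For every $\gamma>0$ and all sets $T_1,\dots,T_D\subseteq G$ of density at most $2^{-\gamma}$, fewer than $q^3$ strings $x$ satisfy $C_s(x)\in T_s$ for at least $3n/\gamma$ values of $s$.

**Proof.** Choose all values $C_s(x)$ independently and uniformly. Fix a tuple of proper subsets $T_s$, not all empty. It suffices to treat the largest admissible $\gamma$.

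A given $x$ has at least $3n/\gamma$ hits with probability at most $2^D2^{-3n}\le2^{-2n}$. So $q^3$ such strings exist with probability at most $2^{-nq^3}$. There are at most $2^{D|G|}<2^{nq^3}$ tuples. ∎

The next lemma handles the source that has quantum side information. Distances in it are from the uniform distribution on $G$.

**Lemma 5.2.** Let $r\ge6$, and let the maps $C_s$ have the property in Lemma 5.1. Suppose $H_{\min}(X|E)\ge k$. For each $s$, let $W_s\in G$ be independent of $(X,E)$, with density $\nu_s\le K$. For every even $j$ with $36n/r\le j\le D$,
$$\mathbb E_s\big|\rho_{(C_s(X)W_s)\,E}-\mathcal U\otimes\rho_E\big|_{\rm tr}\le2\sqrt{j/D}+\sqrt K\,(2q^32^{-k})^{1/(2j)}.$$

**Proof.** Denote the left side by $e$.

*(Step 1): passing to a moment.* Put $v_{s,x}(z)=\nu_s(C_s(x)^{-1}z)-1$. The distance for seed $s$ is $\frac12\mathbb E_z\|\sum_xv_{s,x}(z)\rho_x\|_1$. Choose Hermitian contractions $Q_s(z)$ that attain these trace norms, and let
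$$O_s(x)=\tfrac12\,\mathbb E_z\,v_{s,x}(z)Q_s(z).$$
Each $O_s(x)$ is a Hermitian contraction, because $\mathbb E_z|v_{s,x}(z)|\le2$. Also, $e=\sum_x\operatorname{tr}(\rho_x\,\mathbb E_sO_s(x))$. Since $j$ is even, Jensen's inequality gives
$$e^j\le\mathbb E_{s_1,\dots,s_j}\Big|\sum_x\operatorname{tr}\big(\rho_xO_{s_1}(x)\cdots O_{s_j}(x)\big)\Big|.\tag{5.1}$$

Each absolute value is at most 1. If a tuple has fewer than $j/2$ distinct entries, then at least $j/2$ positions repeat an earlier entry. Such tuples contribute at most $2^j(j/D)^{j/2}$.

*(Step 2): removing the operators.* Fix a tuple with at least $j/2$ distinct entries. Expand each $O_{s_i}$ with its own variable $z_i$. The product of the $Q_{s_i}(z_i)$ is a contraction that does not depend on $x$. By Lemma 2.1, the corresponding term of (5.1) is at most
$$\mathbb E_{z_1,\dots,z_j}\Big\|\sum_x\prod_iv_{s_i,x}(z_i)\,\rho_x\Big\|_1\le\Big(\mathbb E\prod_i\kappa_{s_i}(X,X')\Big)^{1/2},\tag{5.2}$$
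where $\kappa_s(x,x')=\mathbb E_z\,v_{s,x}(z)v_{s,x'}(z)$.

*(Step 3): list recovery.* Write $\check\nu_s(u)=\nu_s(u^{-1})$ and $\phi_s=\nu_s*\check\nu_s-1$. Then
$$\kappa_s(x,x')=\phi_s\big(C_s(x)^{-1}C_s(x')\big).$$
We have $|\phi_s|\le K$, and Fact 2.2 gives $\|\phi_s\|_2\le K/\sqrt{q-1}$. Hence the set $R_s=\{u:|\phi_s(u)|>Kq^{-1/4}\}$ has density at most $\sqrt q/(q-1)\le q^{-1/3}$.

For each $x'$, apply Lemma 5.1 with $T_s=C_s(x')R_s^{-1}$ and $\gamma=r/3$. Outside an exceptional set of fewer than $q^3$ strings $x$, fewer than $9n/r\le j/4$ seeds satisfy $|\kappa_s(x,x')|>Kq^{-1/4}$.

For nonexceptional $x$, the product in (5.2) therefore has absolute value at most $K^jq^{-j/16}\le K^j2^{-n}$. The probability that $X$ is exceptional for $X'$ is at most $q^32^{-k}$. Consequently,
$$e^j\le2^j(j/D)^{j/2}+(2q^32^{-k}K^j)^{1/2}.$$
Taking $j$-th roots completes the proof. ∎

### 5.2 The Extractor and its OA Security

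> **Figure 1: the extractor $\mathrm{CMult}$.**
> Let $D=2^d$. Let $C_1,\dots,C_D$ be from Lemma 5.1. Let $g$ be from Fact 3.1, with $d$ output bits and error $n^{-2}$.
> 1. Compute $s=g(x,y)$.
> 2. Output $(s,\,C_s(x)C_s(y))\in\{0,1\}^{d+3r}$.

**Theorem 5.3.** Fix $\delta,\epsilon\in(0,1)$. For all sufficiently large $n$ and every $m$ with $2\log n\le m\le\delta n/4$, there is a two-source extractor with $m$ output bits such that:

1. it is OA-secure for entropy $\delta n$ with error $\epsilon$;
2. its error is at least $1-\epsilon$ on a classical GE source of deficiency $O_{\delta,\epsilon}(n/m)$.

**Proof.** Let $k=\delta n$, and let $\lambda\ge228$ be a constant chosen below. Pick $D=2^d$ with $\lambda n/m\le D<8\lambda n/m$ and $3\mid m-d$. Set $r=(m-d)/3$. For large $n$ we have $D\le n$, and so $r\ge m/6\ge6$. Use $\mathrm{CMult}$ with these parameters.

For Item 2, apply Lemma 4.1 with $w=\log(2/\epsilon)$, and accept $(s,z)$ if $z\in B_s$. The true output is always accepted. A uniform string is accepted with probability at most $\epsilon/2+1/(q-1)\le\epsilon$.

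For Item 1, let $j$ be the least even integer with $j\ge36n/r$, and set $\gamma=k/(4j)$. Then $j\le228n/m$, so
$$j/D\le228/\lambda,\qquad \gamma\ge\delta m/912.$$
In particular $\gamma\to\infty$. Also, $q^3\le2^{k/4}$.

Suppose first that the side information concerns $X$. Let $T_s$ be the set of points at which the density of $C_s(Y)$ exceeds $2^\gamma$. This set has density at most $2^{-\gamma}$, so Lemma 5.1 gives
$$\mathbb E_s\Pr[C_s(Y)\in T_s]\le\frac{3n}{\gamma D}+q^32^{-k}=\frac{12j}{\delta D}+o(1).$$

Let $W_s$ equal $C_s(Y)$ if this value lies outside $T_s$, and a fresh uniform element otherwise. Its density is at most $K=2^{\gamma+1}$. Since $2q^32^{-k}\le2^{-k/2}$, the second term in Lemma 5.2 is at most $2^{(1-\gamma)/2}=o(1)$. Including the encoding error $q^{-2}$, we obtain
$$\mathbb E_s\operatorname{err}\big(C_s(X)C_s(Y)\big)\le\frac{12j}{\delta D}+2\sqrt{j/D}+o(1).$$

If the side information concerns $Y$, apply the same argument to $C_s(Y)^{-1}C_s(X)^{-1}$. The inverted maps also have the property in Lemma 5.1.

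Lemma 3.2 applies because $O(\log n)+3r\le k$, and it adds at most $1/n$ to the error. A sufficiently large $\lambda=\lambda(\delta,\epsilon)$ makes the total at most $\epsilon$. ∎

## 6 Obtaining GE Security from Marginal Security

We now show that the deficiency in Theorem 5.3 is optimal up to a constant factor.

Let $\tau_x$ be the normalized state of $E$ given $X=x$. For a labelling $\pi$ of the values of $X$, write $\tau^\pi_x=\mathbb E[\tau_X\mid\pi(X)=\pi(x)]$.

**Lemma 6.1.** Suppose $I(X:E)\le\Delta$. Let $W$ be a random variable independent of $X$, and let $0\le M_{w,z}\le\mathrm{id}$ be operators on $E$ indexed by $w$ and $z\in\{0,1\}^m$. For every $\eta>0$, there is a labelling $\pi$ with at most $(m+1)\Delta/(2\eta^2)$ bits such that
$$\mathbb E\max_z\big|\operatorname{tr}M_{W,z}(\tau_X-\tau_X^\pi)\big|\le\eta.$$

**Proof.** Start with the constant labelling. If the inequality fails, then by independence it fails for some fixed value $w$ of $W$. Form $\pi'$ by appending to $\pi(x)$ a maximizing $z$ and the sign of the corresponding trace. This adds $m+1$ bits.

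On each new cell, the operator and the sign are constant. Averaging within cells gives $\mathbb E|\tau_X^{\pi'}-\tau_X^\pi|_{\rm tr}>\eta$. By Pinsker's inequality and convexity,
$$I(\pi'(X):E)-I(\pi(X):E)=\mathbb E\,S(\tau_X^{\pi'}\|\tau_X^\pi)>2\eta^2.$$
The mutual information never exceeds $\Delta$, so there are at most $\Delta/(2\eta^2)$ refinements. ∎

**Theorem 6.2.** Let $f:(\{0,1\}^n)^t\to\{0,1\}^m$ be marginally secure for entropy $k$ with error $\epsilon$, and let $\eta\in(0,1)$. Then $f$ has error at most $\epsilon+5t\eta$ on every GE source that satisfies, for all $i$,
$$I(X_i:\mathrm{Adv}_i)\le\Delta\qquad\text{and}\qquad H_{\min}(X_i)\ge k+\frac{(m+1)\Delta}{2\eta^2}+\log\frac1\eta.$$
In particular, $f$ is GE-secure with this error at deficiency $\Delta$ whenever
$$\Delta\Big(1+\frac{m+1}{2\eta^2}\Big)\le n-k-\log\frac1\eta.$$

**Proof.** Fix an optimal distinguisher. Let $F(x,z)$ be its acceptance probability when the sources equal $x=(x_1,\dots,x_t)$ and it is shown $z$. The error is $\mathbb E[F(X,f(X))-F(X,\mathcal U)]$.

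*(Step 1): partitioning each source.* Fix $i$, and absorb the other parties' channels into the distinguisher. This writes $F(x,z)=\operatorname{tr}(M_{x_{-i},z}\tau_{x_i})$, where $\tau_{x_i}$ is the state of $\mathrm{Adv}_i$. Apply Lemma 6.1 with $W=X_{-i}$ to get a labelling $\pi_i$.

*(Step 2): resampling.* Independently for each $i$, draw a fresh sample $\tilde X_i$ from the distribution of $X_i$ conditioned on the label $\pi_i(X_i)$. Replace the coordinates of $X$ by those of $\tilde X$, one at a time.

At step $i$, the other coordinates are distributed as $X_{-i}$ and are independent of $(X_i,\tilde X_i)$. The variables $X_i$ and $\tilde X_i$ have the same distribution and the same label. Using the guarantee of Lemma 6.1 twice per step gives
$$\mathbb E\max_z|F(X,z)-F(\tilde X,z)|\le2t\eta.$$
The error is therefore at most $4t\eta+\mathbb E[F(\tilde X,f(X))-F(\tilde X,\mathcal U)]$.

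*(Step 3): marginal security.* Condition on all labels. The $X_i$ remain independent, and $\tilde X$ is independent of $X$. Except with probability $t\eta$, each of the $t$ cells has probability at least $\eta\,2^{-(m+1)\Delta/(2\eta^2)}$. In that case every $X_i$ retains min-entropy $k$, so $f(X)$ is $\epsilon$-close to uniform. The last expectation is thus at most $\epsilon+t\eta$.

For the final statement, deficiency $\Delta$ implies $H_{\min}(X_i)\ge n-\Delta$ and $I(X_i:\mathrm{Adv}_i)\le n-H_{\min}(X_i|\mathrm{Adv}_i)\le\Delta$. ∎

**Corollary 6.3.** Fix $\delta\in(0,1)$ and $0<\epsilon<\epsilon'<1$. Let $\Delta^*(n,m)$ be the supremum of those $\Delta$ for which the following holds: every two-source extractor with $m$ output bits that is OA-secure for entropy $\delta n$ with error $\epsilon$ is GE-secure for entropy $n-\Delta$ with error $\epsilon'$. For large $n$ and $2\log n\le m\le\delta n/4$,
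$$\Delta^*(n,m)=\Theta(n/m).$$

**Proof.** For the lower bound, use Theorem 6.2 with $t=2$ and $\eta=(\epsilon'-\epsilon)/10$. For the upper bound, use Theorem 5.3 with error $\min\{\epsilon,(1-\epsilon')/2\}$. ∎

## 7 A Separation in the Bounded Storage Model

**Theorem 7.1.** For every $\delta>0$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all $k$ with $c^{-1}\log n\le k\le n$. There is a two-source extractor with $\Theta(k)$ output bits such that:

1. it is IA-secure for entropy $k$ with error $2^{-ck}$;
2. on uniform sources, its error is at least $1-2^{-ck}$ against a BS adversary who starts from a pure state and stores at most $\delta n$ qubits per source.

The construction builds on the hidden matching extractor [GKK+08] and its two-source XOR version [CBW26]. We encode the sources before taking parities, and we hash the parities afterwards. The attack is a qubit analogue of hidden matching with weak coherent states [AL14].

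We may assume $\delta\le1/4$. Fix an integer $L\ge80$ such that $p=400/L^2$ satisfies $L\,h_{\rm bin}(2p)<\delta$, where $h_{\rm bin}$ is the binary entropy. For a sufficiently large constant $\Lambda\ge L$, put
$$N=Ln,\qquad\ell=\lfloor k/\Lambda\rfloor,\qquad\mu=\ell-\lfloor p\ell/4\rfloor.$$

### 7.1 Combinatorial Tools

For a code $C:\{0,1\}^n\to\{\pm1\}^N$, write $\beta(x,\tilde x)=\langle C(x),C(\tilde x)\rangle/N$.

**Lemma 7.2.** There is a code $C$ with the following property. If $X,\tilde X$ are i.i.d. conditioned on a classical variable $X'$, and $H_{\min}(X|X')\ge k$, then
$$\Pr[|\beta(X,\tilde X)|>6/L]\le5\cdot2^{-k/L}.$$

**Proof.** Choose $C$ at random. A sum $\sigma$ of $L$ independent signs satisfies $\mathbb E\,e^{\sigma^2/(4L)}\le\sqrt2$. So for a set $A$ of $L$ strings,
$$\Pr\Big[\big\|\textstyle\sum_{x\in A}C(x)\big\|^2>6LN\Big]\le2^{N/2}e^{-3N/2}.$$
There are at most $2^N$ such sets, so some $C$ avoids all these events.

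By Cauchy–Schwarz, the average of $\beta$ over any product of two $L$-element sets is then at most $6/L$ in absolute value. Hence, for each $A$, fewer than $L$ strings have correlation above $6/L$ with all members of $A$.

We finish with the counting argument of [KST54]. Take $X_1,\dots,X_L,\tilde X$ i.i.d. given $X'$. By Jensen's inequality,
$$\Pr[\beta(X,\tilde X)>6/L]^L\le\Pr[\forall i:\beta(X_i,\tilde X)>6/L]\le\Big(\tbinom L2+L\Big)2^{-k}\le L^22^{-k}.$$
The term $\binom L2$ accounts for collisions among the $X_i$. Negative correlations are treated in the same way, and $2L^{2/L}\le5$. ∎

Let $M$ be a list of $\ell$ pairs $(i_a,j_a)\in[N]^2$. Define $u_M(x)\in\mathbb F_2^\ell$ by letting bit $a$ be 0 exactly when $C(x)_{i_a}=C(x)_{j_a}$. A pair is *isolated* if its two indices differ and occur in no other pair.

**Lemma 7.3.** There is a multiset $\mathcal M$ of lists, whose size is a power of two below $6n2^\ell$, such that every list has at least $\ell/2$ isolated pairs and, for all $x,\tilde x$,
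$$\Pr_{M\in\mathcal M}[u_M(x)=u_M(\tilde x)]\le4\cdot2^{-\ell}\big(1+\beta(x,\tilde x)^2\big)^\ell.$$

**Proof.** For a uniformly random list, the collision probability is exactly $\omega=2^{-\ell}(1+\beta^2)^\ell\ge2^{-\ell}$. Each pair fails to be isolated with probability at most $4\ell/N\le1/4$. So with probability at least $1/2$, at least half the pairs are isolated. Conditioned on this event, the collision probability is at most $2\omega$.

Draw lists independently from the conditioned distribution, their number being the power of two in $[3n2^\ell,6n2^\ell)$. By the Chernoff bound, the fraction that collide on $(x,\tilde x)$ exceeds $4\omega$ with probability at most $e^{-2n}$. Take a union bound over the $4^n$ pairs. ∎

### 7.2 The Extractor and its Analysis

> **Figure 2: the extractor $\mathrm{XExt}$.**
> A seed $s=(M,T)$ consists of $M\in\mathcal M$ and a $\mu\times\ell$ Toeplitz matrix $T$ over $\mathbb F_2$. It has $d\le3\ell+\log n+3$ bits. Put $h_s(x)=Tu_M(x)$. Let $g$ be from Fact 3.1, with $d$ output bits and error $2^{-d-\ell}$.
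> 1. Compute $s=g(x,y)$.
> 2. Output $(s,\,h_s(x)+h_s(y))$.

**Proof of Theorem 7.1.** The extractor $g$ needs entropy $k_0=O(\ell+\log n)$. For large $\Lambda$ and small $c$, we have $k_0+\ell\le k/2$. By Lemma 3.2, on every GE source of entropy $k/2$, the error of $\mathrm{XExt}$ is within $2^{-\ell}$ of $\mathbb E_s\operatorname{err}(Z_s)$, where $Z_s=h_s(X)+h_s(Y)$.

*(Item 1.)* Take $X',Y'$ from Lemma 2.1. For $\tau\in\mathbb F_2^\mu$, put
$$\theta^X_{s,\tau}=\mathbb E(-1)^{\tau\cdot(h_s(X)+h_s(X'))},$$
and define $\theta^Y_{s,\tau}$ similarly. The side information is a product, so (2.1) gives
$$4\operatorname{err}(Z_s)^2\le\sum_{\tau\ne0}\theta^X_{s,\tau}\theta^Y_{s,\tau}.\tag{7.1}$$

Let $\tilde X$ be a conditionally independent copy of $X$ given $X'$. By Cauchy–Schwarz,
$$(\theta^X_{s,\tau})^2\le\mathbb E\Big[\mathbb E\big[(-1)^{\tau\cdot h_s(X)}\,\big|\,X'\big]^2\Big]=\mathbb E(-1)^{\tau\cdot(h_s(X)+h_s(\tilde X))}.$$
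Toeplitz hashing is universal. Using Lemma 7.3, then Lemma 7.2 and $\ell\le k/L$, we get
$$\begin{aligned}\mathbb E_s\sum_{\tau\ne0}(\theta^X_{s,\tau})^2&\le2^\mu\Pr[h_s(X)=h_s(\tilde X)]-1\\&\le4\cdot2^{\mu-\ell}\,\mathbb E\big(1+\beta(X,\tilde X)^2\big)^\ell\\&\le8\cdot2^{-100\ell/L^2}\big(e^{36\ell/L^2}+5\big)\le48\cdot2^{-48\ell/L^2}.\end{aligned}$$
The same bound holds for $Y$. Applying Cauchy–Schwarz to (7.1) gives $\mathbb E_s\operatorname{err}(Z_s)\le2^{-\Omega(\ell)}$.

*(Item 2.)* First let the parties share $(\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle)^{\otimes N}$. On its $i$-th qubit, each party multiplies $|1\rangle$ by the $i$-th sign of its own codeword. Write $|\bar0\rangle=|00\rangle$, $|\bar1\rangle=|11\rangle$ and $\sigma_i=C(X)_iC(Y)_i$. The adversary receives
$$\bigotimes_{i=1}^N\big(\sqrt{1-p}\,|\bar0\rangle+\sigma_i\sqrt p\,|\bar1\rangle\big).$$

Given $s$, it measures each isolated pair $(i,j)$, using the two vectors $(|\bar0\bar1\rangle\pm|\bar1\bar0\rangle)/\sqrt2$ and their orthogonal complement. With probability $2p(1-p)$, independently for each pair, one of the first two outcomes occurs. That outcome reveals $\sigma_i\sigma_j$ exactly, and hence one bit of $u_M(X)+u_M(Y)$.

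The expected number of revealed bits is at least $\frac{15}{16}p\ell$. Except with probability $2^{-\Omega(\ell)}$, at least $p\ell/2$ bits are revealed. In that case $Z_s$ lies in a known set of size at most $2^{\ell-p\ell/2}\le2^{\mu-p\ell/4}$. Testing membership shows that $\operatorname{err}(Z_s)\ge1-2^{-\Omega(\ell)}$ for every $s$.

To bound the storage, replace the initial state by its normalized projection onto strings of weight at most $2pN$ in each share. By the Chernoff bound, this moves the state by at most $e^{-pN/6}$ in trace distance. Each share now lies in a fixed space of dimension at most $2^{h_{\rm bin}(2p)N}$, which the phase operations preserve. It therefore fits in $\delta n$ qubits.

The resulting source has GE entropy at least $n-2\delta n\ge k/2$, so Lemma 3.2 applies to it. Since $\ell=\Theta(k)$, both items follow for small enough $c$. ∎
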